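\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\amin}{|a_{\min}|}

\begin{document}

\title{Orthogonal Matching Pursuit with Thresholding beyond the
Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Less greed leaves room for choice. Orthogonal matching pursuit with
thresholding may select any atom whose correlation with the residual passes a
threshold. Yang and de Hoog proved that it recovers a $k$-sparse signal in $k$
iterations if $\delta_k+\sqrt{k}\,\nu_k<1$, where $\delta_k$ is the restricted
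isometry constant and $\nu_k$ is the global 2-coherence. We give a randomized
way of making the choice. For $\delta_{k+1}\le 1/100$, it recovers any given
$k$-sparse signal in exactly $k$ iterations, except with probability
$O(k\,\delta_{k+1}^2\nu_k^2\log k)$. Neither the signal nor the matrix is
assumed to be random. Hence $\delta_{k+1}\le c\,(k\log k)^{-1/4}$ suffices,
whereas orthogonal matching pursuit, and every deterministic rule that uses the
same inner products, can fail at $\delta_{k+1}=k^{-1/2}$. A lower bound for all
randomized rules of this kind shows that the exponent $1/4$ is optimal and that
the failure probability is optimal up to the logarithm. The guarantee tolerates
noise of norm proportional to the smallest coefficient.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompressive} sensing \cite{CRT,Do} asks for a sparse vector
$a\in\mathbb{R}^d$ given the measurements $f=\Phi a$, where
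$\Phi\in\mathbb{R}^{n\times d}$ typically has far fewer rows than columns. If
$\|a\|_0$ is the number of nonzero entries of $a$, the ideal decoder is
\begin{equation*}
  \min_a\|a\|_0\quad\text{subject to}\quad f=\Phi a .
\end{equation*}
This problem is intractable in general. It is usually replaced by $\ell_1$
minimization \cite{CT} or approached with a greedy method such as orthogonal
matching pursuit (OMP) \cite{Tropp}.

Each iteration of OMP selects the column of $\Phi$ that is most correlated with
the residual, and a selection is never undone. Yang and de Hoog \cite{YdH}
studied orthogonal matching pursuit with thresholding (OMPT), which accepts any
column whose correlation is at least $t$ times the norm of the residual. Their
main theorem gives recovery of a $k$-sparse signal in $k$ iterations, and
therefore without a wrong selection. In terms of the restricted isometry
constant (RIC), it requires $\delta_{k+1}$ to be at most about $1/\sqrt{k}$.
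Later work found the sharp condition for OMP \cite{Mo,Wen}, which has the same
order.

In this paper we show that the freedom left by the thresholding step can be
used to pass this barrier. A column outside the support can have a large
correlation only through its interference with the columns in the support.
Each selected column reveals its own contribution to that interference. If a
few columns are selected at random, with suitable probabilities, they give an
estimate of the whole interference. After this estimate is subtracted, many
further columns can be selected safely.

Our contributions are the following. Theorems~\ref{thm:noiseless}
and~\ref{thm:noisy} treat the noiseless and the noisy case. They show that the
quantity which has to be small is $\sqrt{k\ln k}\,\delta_{k+1}\nu_k$, in place
of the $\sqrt{k}\,\nu_k$ of \cite{YdH}. Corollary~\ref{cor:ric} turns this into
an RIC bound of order $(k\ln k)^{-1/4}$, and Theorem~\ref{thm:cost} bounds the
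number of inner products. Theorem~\ref{thm:lower} shows that no rule based on
the inner products of OMP can go beyond the order $k^{-1/4}$, and that no
deterministic one can go beyond $k^{-1/2}$. Finally,
Proposition~\ref{pro:plain} determines the exact RIC threshold for the search
used in \cite{YdH}. To our knowledge, this is the first guarantee past the
order $k^{-1/2}$ for recovery in exactly $k$ iterations by such a rule, with
arbitrary signals and under the RIC alone.

\section{Preliminaries and Notation}

The columns $\phi_1,\dots,\phi_d$ of the dictionary $\Phi$ are called atoms and
have unit Euclidean norm. Throughout, $2\le k<d$.

\subsection{Some Notation}
\begin{itemize}
  \item $[d]=\{1,\dots,d\}$, and $\Lambda=\supp(a)$, with $|\Lambda|=k$.
  \item $\Phi_S$, $a_S$: the columns of $\Phi$ and the entries of $a$ indexed
    by $S$.
  \item $\amin=\min_{i\in\Lambda}|a_i|$.
  \item $E=\Phi^T\Phi-I$. Thus $E_{ji}=\langle\phi_j,\phi_i\rangle$ for
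    $j\ne i$, and $E_{jj}=0$.
  \item $\|\cdot\|_2$: the Euclidean norm of a vector or the spectral norm of a
    matrix.
\end{itemize}

\subsection{Preliminaries}

We measure the quality of a dictionary by the same two quantities as
\cite{YdH}.

\begin{defn}
The \emph{restricted isometry constant} \cite{CT} and the \emph{global
2-coherence} \cite{YdH} of order $k$ are
\begin{equation*}
  \delta_k=\max_{|S|\le k}\|\Phi_S^T\Phi_S-I\|_2,\qquad
  \nu_k=\max_{j\in[d]}\ \max_{|S|\le k}
  \Big(\sum_{i\in S}E_{ji}^2\Big)^{1/2}.
\end{equation*}
\end{defn}

We need three elementary relations:
\begin{equation}\label{eq:relations}
  \nu_k\le\delta_{k+1},\qquad \nu_{2k}\le\sqrt2\,\nu_k,\qquad
  \delta_{2k}\le3\delta_{k+1}.
\end{equation}
The first holds because the norm of a row is at most the norm of the matrix.
For the other two, split a set of at most $2k$ indices into two sets of at most
$k$ indices. This gives the second relation at once. The two corresponding
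diagonal blocks of $E$ have norm at most $\delta_k$. The off-diagonal block is
a $2\times2$ array of blocks with at most $\lceil k/2\rceil$ rows and columns.
Each of these has norm at most $\delta_{k+1}$, so the array has norm at most
$2\delta_{k+1}$.

The main theorem of \cite{YdH} states that OMPT recovers $a$ from $f=\Phi a$ in
$k$ iterations if
\begin{equation}\label{eq:source}
  \delta_k+\sqrt{k}\,\nu_k<1\qquad\text{and}\qquad
  \frac{\nu_k}{\sqrt{1-\delta_k}}<t\le\sqrt{\frac{1-\delta_k}{k}} .
\end{equation}
In particular, $\delta_k+\sqrt{k}\,\delta_{k+1}<1$ suffices. For OMP, the
condition $\delta_{k+1}<1/(3\sqrt k)$ of Davenport and Wakin \cite{DW} was
relaxed to $1/(\sqrt k+1)$ in \cite{MoShen,WS12} and to
$(\sqrt{4k+1}-1)/(2k)$ by Chang and Wu \cite{CW}. Mo \cite{Mo} obtained
$1/\sqrt{k+1}$, which is sharp when the columns need not be normalized, and Wen
et al.\ \cite{Wen} extended this to noisy data. For orthogonal least squares
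with normalized columns and $k\ge4$, the sharp bound is $1/\sqrt{k}$
\cite{KWS}.

Weaker conditions are known for other versions of the problem. A constant RIC
suffices if OMP may select wrong atoms and run for a multiple of $k$ iterations
\cite{Zhang,WS16}, or if the algorithm may discard atoms \cite{NT,BD}. Recovery
in $k$ iterations holds under milder assumptions if the matrix is random and
independent of the signal \cite{TG}, or if the coefficients decay and have
random signs \cite{Schnass}. We keep the setting of \cite{YdH}: the dictionary
and the signal are arbitrary, and all $k$ selections must be correct.

To compare selection rules one has to fix the information they use. Otherwise a
rule could first compute $a$ with another algorithm.

\begin{defn}\label{def:rule}
A \emph{correlation rule} selects indices one at a time. Each index is a
function of $\Phi^Tf$, of $\|f\|_2$, of the vectors $\Phi^T\phi_i$ for the
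indices $i$ already selected, and of random bits independent of the data. The
rule may depend on parameters such as $k$ and bounds on $\delta_{k+1}$, $\nu_k$
and the noise.
\end{defn}

This is the information that OMP itself produces. Let $\Lambda_s$ be the set of
the first $s$ selected indices, let $x_s$ be the least squares coefficients on
$\Lambda_s$, and let $r_s$ be the residual. The data in
Definition~\ref{def:rule} determine $x_s$, $\|r_s\|_2$ and
\begin{equation}\label{eq:batch}
  \Phi^Tr_s=\Phi^Tf-\sum_{i\in\Lambda_s}(x_s)_i\,\Phi^T\phi_i ,
\end{equation}
as in the Gram matrix implementation of OMP \cite{RZE}. Conversely, if the
newest atom $\phi_i$ was not orthogonal to $r_{s-1}$, then $(x_s)_i\ne0$, and
\eqref{eq:batch} can be solved for $\Phi^T\phi_i$. OMP, orthogonal least
squares and the version of OMPT in \cite{YdH} are all correlation rules.

\section{Main Results}

We describe the algorithm and state its guarantees, first without and then with
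noise. We then bound its cost and give the lower bounds. The proofs are in the
appendices.

Algorithm~\ref{alg:ompt} is OMPT. An index $i$ is \emph{admissible} if
$|\langle r,\phi_i\rangle|\ge t\|r\|_2$ for the current residual $r$. The
pseudocode in \cite{YdH} also exits when $\|r_s\|_2\le t\|f\|_2$. We omit that
exit, since the recovery theorems concern the estimate after $k$ iterations.

\begin{algorithm}[ht]
\caption{Orthogonal Matching Pursuit with Thresholding (OMPT)}
\label{alg:ompt}
\begin{algorithmic}[1]
  \STATE \textbf{Input:} $\Phi$, $f$, sparsity $k$, threshold $t>0$.
  \STATE $r_0:=f$, $\Lambda_0:=\emptyset$.
  \FOR{$s=0,\dots,k-1$}
    \STATE Search for an admissible index $i$.
    \STATE $\Lambda_{s+1}:=\Lambda_s\cup\{i\}$,\quad
      $x_{s+1}:=\argmin_x\|f-\Phi_{\Lambda_{s+1}}x\|_2$,\quad
      $r_{s+1}:=f-\Phi_{\Lambda_{s+1}}x_{s+1}$.
  \ENDFOR
  \STATE \textbf{Output:} $\hat a$, equal to $x_k$ on $\Lambda_k$ and to zero
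    elsewhere.
\end{algorithmic}
\end{algorithm}

In \cite{YdH}, step 4 returns the first admissible index in a random ordering.
We call this the \emph{plain search}. We replace it by the \emph{sampled
search} of Algorithm~\ref{alg:search}. There, to \emph{select} an index means
to perform one iteration of Algorithm~\ref{alg:ompt} with it. One pass through
the loop is a \emph{stage}. The quantities $c$, $T$, $u$ and $\lambda$ are
fixed during a stage, while admissibility always refers to the current
residual. The search stops as soon as $k$ indices have been selected.

\begin{algorithm}[ht]
\caption{The sampled search}
\label{alg:search}
\begin{algorithmic}[1]
  \STATE \textbf{Input:} a bound $\nu\ge\nu_k$ and a noise bound
    $\epsilon\ge0$.
  \STATE $\lambda:=\|f\|_2$,\quad $p:=2\lceil\log_2k\rceil+1$.
  \LOOP
    \STATE Let $c:=\Phi^Tr$ for the current residual $r$. Let $T$ index $k$
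      entries of $c$ of largest magnitude. Let $u$ equal $c$ on $T$ and zero
      elsewhere.
    \IF{$\nu\|u\|_2\le\lambda/2$}
      \STATE $z_j:=0$ for $j\in T$.
    \ELSE
      \STATE Let $q:=\lceil64\nu^2\|u\|_2^2/\lambda^2\rceil$. Draw $pq$ indices
        independently, each equal to $i$ with probability $u_i^2/\|u\|_2^2$.
      \STATE Process the draws in order. Skip a draw that is already selected.
        Otherwise select it if it is admissible, and declare failure if it is
        not.
      \STATE Split the draws into $p$ consecutive groups of size $q$. For
        $j\in T$, average $\|u\|_2^2E_{ji}/u_i$ over the draws $i$ of each
        group, and let $z_j$ be the median of the $p$ averages.
    \ENDIF
    \STATE Let $Q:=\{j\in T:|c_j-z_j|\ge\lambda\}$. While $Q$ contains an
      unselected admissible index, select one.
    \STATE $\lambda:=\max\{\lambda/2,\,4\epsilon\}$.
  \ENDLOOP
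\end{algorithmic}
\end{algorithm}

Step 10 uses $E_{ji}$ only for indices $i$ that have been selected. Hence the
sampled search is a correlation rule.

The ingredients of the search are known. The number $z_j$ estimates $(Eu)_j$,
and $c-Eu=u+\Phi^T(r-\Phi u)$ is the vector formed in the second step of
iterative hard thresholding \cite{BD}. The estimator combines length-squared
sampling \cite{FKV} with the median of means \cite{AMS}, as in \cite{Tang}.
Thresholds that change from stage to stage appear in \cite{StOMP}, and random
atom selection was used for denoising in \cite{EY}. What is new is that the
irrevocable selections of the pursuit serve as the sample, and that the total
risk of this sampling can be bounded independently of the magnitudes of the
coefficients.

We begin with noiseless measurements. Let $\delta$, $\nu$ and $t$ satisfy
\begin{equation}\label{eq:hyp}
  \delta_{k+1}\le\delta\le\frac1{100},\qquad \nu_k\le\nu\le\delta,\qquad
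  0<t\le\frac{\delta}{\sqrt k}.
\end{equation}
All probabilities in the guarantees below refer to the draws in step 8 only.

\begin{thm}\label{thm:noiseless}
Assume \eqref{eq:hyp}, and let $f=\Phi a$ with $\|a\|_0=k$. Then $f$ has no
other representation with at most $k$ atoms. OMPT with the sampled search and
$\epsilon=0$ recovers $a$ exactly in $k$ iterations with probability at least
\begin{equation}\label{eq:prob}
  1-C\,k\,\delta^2\nu^2\ln k,
\end{equation}
where $C$ is an absolute constant. One may take $C=10^7$.
\end{thm}

The uniqueness follows from $\delta_{2k}\le3\delta<1$, and the rest is a special
case of Theorem~\ref{thm:noisy} below. By \eqref{eq:relations} we may always
take $\nu=\delta$, which gives a condition on the RIC alone.

\begin{cor}\label{cor:ric}
Let $0<\eta<1$, and suppose that
\begin{equation}\label{eq:ric}
  \delta_{k+1}\le\delta:=\frac1{100}\Big(\frac{\eta}{k\ln k}\Big)^{1/4}.
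\end{equation}
Take $\nu=\delta$, $t=\delta/\sqrt k$ and $\epsilon=0$. For every $a$ with
$\|a\|_0=k$, OMPT with the sampled search recovers $a$ from $\Phi a$ in $k$
iterations with probability at least $1-\eta$.
\end{cor}

The gain can also be expressed in measurements. A matrix with independent
random entries $\pm1/\sqrt n$ has $\delta_{k+1}\le\delta$ with high probability
once $n$ exceeds a constant times $\delta^{-2}k\ln(ed/k)$
\cite[Ch.~9]{FR}. For fixed $\eta$, condition \eqref{eq:ric} therefore holds
with $n$ of order $k^{3/2}\sqrt{\ln k}\,\ln(ed/k)$, and the signal may be chosen
after the matrix is known. In contrast, \eqref{eq:source} forces $n>k^2/2$
whenever $d\ge2n$. Indeed, $\sum_{i,j}E_{ji}^2\ge d^2/n-d$, and averaging gives
$\nu_k^2\ge k(d-n)/(n(d-1))\ge k/(2n)$.

Now let $f=\Phi a+w$, where $w$ is any vector with
\begin{equation}\label{eq:noise}
  \|w\|_2\le\epsilon\le\frac{\amin}{100}.
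\end{equation}
Suppose that the set $S$ of selected indices is a proper subset of $\Lambda$.
Let $y$ be $a$ minus the current least squares estimate. Then
\begin{equation*}
  r=\Phi y+w,\qquad \supp(y)\subseteq\Lambda,\qquad
  y_{\Lambda\setminus S}=a_{\Lambda\setminus S}.
\end{equation*}
Define $c$, $T$ and $u$ from $r$ as in step 4 of Algorithm~\ref{alg:search},
and put
\begin{equation*}
  A=\|a_{\Lambda\setminus S}\|_2,\qquad D=7\delta A+3\epsilon .
\end{equation*}
Since $A\ge\amin$, we have $\epsilon\le A/100$ and $D\le A/10$. The analysis
rests on two lemmas. The first is deterministic.

\begin{lem}\label{lem:det}
Assume \eqref{eq:hyp} and \eqref{eq:noise}, and let $S\subsetneq\Lambda$. Then
\begin{enumerate}[a)]
  \item $0.98A\le\|r\|_2\le1.02A$, \ $\|u-y\|_2\le D$, \ and \
    $0.9A\le\|u\|_2\le1.14A$;
  \item the set $B$ of inadmissible indices in $\Lambda\setminus S$ satisfies
    $\|a_B\|_2\le D$;
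  \item $|c_j-(Eu)_j-y_j|\le10\,\delta\nu A+1.05\,\epsilon$ for every
    $j\in[d]$.
\end{enumerate}
\end{lem}

Call a draw \emph{bad} if, when it is processed, it either lies outside
$\Lambda$ or is unselected and inadmissible. Call a stage \emph{clean} if it
has no bad draw and
\begin{equation}\label{eq:accurate}
  |z_j-(Eu)_j|\le\lambda/2\qquad\text{for all }j\in T .
\end{equation}
If the search stops during step 9, we still define $z$ by the formula in
step 10.

\begin{lem}\label{lem:stage}
Assume \eqref{eq:hyp} and \eqref{eq:noise}. Suppose that a stage starts with
$S\subsetneq\Lambda$, $\lambda\ge4\epsilon$ and $b:=A^2/\lambda^2\le25k$.
Conditionally on the earlier stages, it fails to be clean with probability at
most $36000\,p\,\delta^2\nu^2\,b$.
\end{lem}

As long as the stages are clean, the numbers $b$ add up to at most $25k$,
however many stages there are. This leads to the general result.

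\begin{thm}\label{thm:noisy}
Assume \eqref{eq:hyp} and \eqref{eq:noise}. With probability at least
\eqref{eq:prob}, OMPT with the sampled search completes $k$ iterations, and its
output satisfies
\begin{enumerate}[a)]
  \item $\supp(\hat a)=\supp(a)$;
  \item $\|\hat a-a\|_2^2\le\epsilon^2/(1-\delta_k)$.
\end{enumerate}
\end{thm}

Conclusions a) and b) are those of the noisy theorem in \cite{YdH}. The noise
level allowed there is below $\amin/(\sqrt k+1)$. Condition \eqref{eq:noise}
has no factor depending on $k$, as was known for OMP when $\delta_{k+1}$ is a
fixed fraction of $1/\sqrt{k+1}$ \cite{Wen}.

The purpose of OMPT is to save inner products, of which OMP needs about $kd$.
In \cite{YdH} the saving is observed in simulations. For the sampled search it
can be proved.

\begin{thm}\label{thm:cost}
The event in Theorem~\ref{thm:noisy} can be chosen so that, on it, the search
computes at most
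\begin{equation*}
  d\,\min\Big\{k,\ 2\log_2\frac{\|a\|_2}{\amin}+4\Big\}+2k^2
\end{equation*}
inner products with atoms, apart from those in the least squares steps.
\end{thm}

We next show that \eqref{eq:prob} cannot be improved by more than the logarithm
and the constant.

\begin{thm}\label{thm:lower}
Let $1/\sqrt k\le\nu\le\delta<1$. For every correlation rule there are a
dictionary with $\delta_{k+1}\le\delta$ and $\nu_k\le\nu$, and a signal $a$
with $\|a\|_0=k$, with the following property. Given $f=\Phi a$, the first $k$
selections of the rule form $\supp(a)$ with probability at most
\begin{equation*}
  \exp\big(-k\,\delta^2\nu^2/16\big).
\end{equation*}
In particular, every deterministic correlation rule fails for some signal and
some dictionary with $\delta_{k+1}\le1/\sqrt k$.
\end{thm}

Consider the supremum of the values $\delta$ for which some correlation rule
succeeds with probability at least $1/2$ on every $k$-sparse signal and every
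dictionary with $\delta_{k+1}\le\delta$. By Corollary~\ref{cor:ric} and
Theorem~\ref{thm:lower}, it lies between $(2k\ln k)^{-1/4}/100$ and
$2k^{-1/4}$. For deterministic rules it lies between $1/\sqrt{k+1}$, by
\cite{Mo}, and $1/\sqrt k$.

The plain search is also randomized, but it does not pass the barrier. Its
threshold can be found exactly.

\begin{pro}\label{pro:plain}
\leavevmode
\begin{enumerate}[a)]
  \item If $\delta_k+k\delta_{k+1}^2<1$ and
    $\delta_{k+1}<t\le\sqrt{(1-\delta_k)/k}$, then OMPT recovers every $a$ with
    $\|a\|_0=k$ from $\Phi a$ in $k$ iterations, whichever admissible indices
    it selects.
  \item If $0<\delta<1$ and $\delta+k\delta^2\ge1$, there is a dictionary with
    $\delta_k=\delta_{k+1}=\delta$ such that, for every $t>0$, the plain search
    fails with probability at least $1/2$ on some $a$ with $\|a\|_0=k$.
\end{enumerate}
\end{pro}

Part a) relaxes the condition $\delta_k+\sqrt k\,\delta_{k+1}<1$ of \cite{YdH}.
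It carries the argument of Chang and Wu \cite{CW} over to OMPT. Part b) shows
that their bound $(\sqrt{4k+1}-1)/(2k)$, which is not sharp for OMP, is sharp
for the plain search.

\begin{rmk}
The constants in Theorems~\ref{thm:noiseless} and~\ref{thm:noisy} have not been
optimized, so the improvement over \eqref{eq:source} and over \cite{Mo} takes
effect only for large $k$. These theorems do not cover $\delta_{k+1}>1/100$,
and they use a smaller threshold $t$ than \eqref{eq:source} does. They hold for
each signal with high probability. By Theorem~\ref{thm:lower}, a guarantee with
probability one is impossible once $\nu\ge1/\sqrt k$.
\end{rmk}

\section{Conclusion}

We have shown that a randomized choice among the admissible atoms lets OMPT
recover an arbitrary $k$-sparse signal in exactly $k$ iterations under an RIC
of order $(k\ln k)^{-1/4}$, also in the presence of noise. The choice uses no
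information beyond what OMP computes. With this information the critical
exponent is $1/2$ for deterministic rules and $1/4$ for randomized rules. The
remaining factor $(\ln k)^{1/4}$ comes from the median in the estimator, and we
do not know whether it can be removed.

\appendices

\section{Proof of Theorem~\ref{thm:noisy}}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
a) By the minimality of the least squares residual,
\begin{equation*}
  \|r\|_2\le\|f-\Phi_Sa_S\|_2\le\sqrt{1+\delta}\,A+\epsilon\le1.015A .
\end{equation*}
Also $\|r\|_2\ge\sqrt{1-\delta}\,\|y\|_2-\epsilon$ and $\|y\|_2\ge A$. These
inequalities give $\|r\|_2\ge0.98A$ and $\|y\|_2\le1.04A$.

Let $U=\Lambda\cup T$, so that $|U|\le2k$. We have
\begin{equation}\label{eq:c}
  c=y+Ey+\Phi^Tw .
\end{equation}
By \eqref{eq:relations},
\begin{equation}\label{eq:cU}
  \|(c-y)_U\|_2\le3\delta\|y\|_2+\sqrt{1+3\delta}\,\epsilon\le D/2 .
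\end{equation}
Both $u$ and $y$ are $k$-sparse and supported in $U$, and $u_U$ is a best
$k$-term approximation of $c_U$. As in the pruning step of \cite{NT},
\begin{equation*}
  \|u-y\|_2\le\|(u-c)_U\|_2+\|(c-y)_U\|_2\le2\|(c-y)_U\|_2\le D .
\end{equation*}
The bounds on $\|u\|_2$ follow from $A\le\|y\|_2\le1.04A$ and $D\le A/10$.

b) We have $a_B=y_B$ and $\|c_B\|_2\le\sqrt k\,t\|r\|_2\le1.02\,\delta A$. By
\eqref{eq:cU}, $\|a_B\|_2\le1.02\,\delta A+D/2\le D$.

c) By \eqref{eq:c},
$c_j-(Eu)_j-y_j=(E(y-u))_j+\langle w,\phi_j\rangle$. The vector $y-u$ has at
most $2k$ nonzero entries. Hence the absolute value is at most
\begin{equation*}
  \nu_{2k}D+\epsilon\le\sqrt2\,\nu\,(7\delta A+3\epsilon)+\epsilon
  \le10\,\delta\nu A+1.05\,\epsilon . \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
If $\nu\|u\|_2\le\lambda/2$, there are no draws, and
$|(Eu)_j|\le\nu\|u\|_2\le\lambda/2$. The stage is then clean.

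Suppose that $\nu\|u\|_2>\lambda/2$. Since $\|u\|_2^2\le1.3A^2$, we obtain
\begin{equation}\label{eq:q}
  5.2\,\nu^2b>1,\qquad
  q\le68\,\frac{\nu^2\|u\|_2^2}{\lambda^2}\le89\,\nu^2b .
\end{equation}
Moreover, $\epsilon\le\lambda/4<\nu\|u\|_2/2\le0.57\,\delta A$, and therefore
$D\le9\delta A$.

We first bound the probability of a bad draw. Condition on the draws that
precede a given one, and suppose that none of them was bad and that the search
has not stopped. The selected set $S'$ is then determined, and
$S\subseteq S'\subsetneq\Lambda$. Let $B'$ be the set of indices in
$\Lambda\setminus S'$ that are inadmissible at this moment. The value of $D$
for $S'$ is at most its value for $S$, so Lemma~\ref{lem:det}\,b), applied to
$S'$, gives $\|a_{B'}\|_2\le D$. The draw is bad exactly when it lies in
$W=B'\cup([d]\setminus\Lambda)$. The vector $y$ from the start of the stage
equals $a$ on $B'$ and vanishes outside $\Lambda$. Thus
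\begin{equation*}
  \|u_W\|_2\le\|u-y\|_2+\|a_{B'}\|_2\le2D .
\end{equation*}
The conditional probability that the draw is bad is therefore
\begin{equation*}
  \frac{\|u_W\|_2^2}{\|u\|_2^2}\le\Big(\frac{18\,\delta A}{0.9A}\Big)^2
  =400\,\delta^2 .
\end{equation*}
We sum over the $pq$ possible positions of the first bad draw and use
\eqref{eq:q}. This shows that
\begin{equation}\label{eq:bad}
  \mathbb{P}(\text{some draw is bad})\le35600\,p\,\delta^2\nu^2b .
\end{equation}

Next we bound the probability that \eqref{eq:accurate} fails, using the whole
sequence of $pq$ independent draws. Fix $j\in T$, and let
$Z=\|u\|_2^2E_{ji}/u_i$ for a single draw $i$. Then
\begin{equation*}
  \mathbb{E}Z=\sum_{i:\,u_i\ne0}E_{ji}u_i=(Eu)_j,\qquad
  \mathbb{E}Z^2=\|u\|_2^2\sum_{i:\,u_i\ne0}E_{ji}^2\le\nu^2\|u\|_2^2 .
\end{equation*}
By Chebyshev's inequality, the average over one group differs from $(Eu)_j$ by
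more than $\lambda/2$ with probability at most
$4\nu^2\|u\|_2^2/(q\lambda^2)\le1/16$. If the median differs by more than
$\lambda/2$, then so do more than half of the $p$ independent averages. This
has probability at most $2^p16^{-p/2}=2^{-p}\le1/(2k^2)$. A union bound over
$j\in T$, the assumption $b\le25k$ and \eqref{eq:q} give
\begin{equation*}
  \mathbb{P}\big(\text{\eqref{eq:accurate} fails}\big)\le\frac1{2k}
  \le\frac{12.5}{b}\,(5.2\,\nu^2b)^2=338\,\nu^4b\le338\,\delta^2\nu^2b .
\end{equation*}
Adding this to \eqref{eq:bad} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
We may assume that $10^7k\delta^2\nu^2\ln k<1$, since otherwise there is
nothing to prove. As $k\ge2$, this implies
\begin{equation}\label{eq:small}
  \sqrt k\,\delta\nu\le1/250 .
\end{equation}
Number the stages $\ell=0,1,\dots$. Let $S_\ell$, $\lambda_\ell$, $A_\ell$ and
$D_\ell$ be the values of $S$, $\lambda$, $A$ and $D$ at the start of stage
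$\ell$, and put $b_\ell=A_\ell^2/\lambda_\ell^2$. By Lemma~\ref{lem:det}\,a),
$\lambda_0=\|f\|_2\ge0.98A_0\ge4\epsilon$. Hence $b_0\le1.05$ and
\begin{equation}\label{eq:levels}
  \lambda_\ell=\max\{2^{-\ell}\|f\|_2,\ 4\epsilon\}.
\end{equation}
Call stage $\ell$ \emph{regular} if it is started and all earlier stages were
clean. We claim that every regular stage satisfies
\begin{equation}\label{eq:invariant}
  S_\ell\subsetneq\Lambda\qquad\text{and}\qquad
  \sum_{m=0}^{\ell}b_m\le25k .
\end{equation}

This is true for $\ell=0$. Suppose that stage $\ell+1$ is regular. Then stage
$\ell$ is regular and clean, and it satisfies \eqref{eq:invariant} by
induction. In particular, $A_\ell\le5\sqrt k\,\lambda_\ell$. Let $y$, $c$, $T$,
$u$, $z$ and $Q$ refer to stage $\ell$. For $j\in T$,
Lemma~\ref{lem:det}\,c), \eqref{eq:accurate} and \eqref{eq:small} give
\begin{equation}\label{eq:test}
  |c_j-z_j-y_j|
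  \le\Big(\frac12+50\sqrt k\,\delta\nu+\frac{1.05}{4}\Big)\lambda_\ell
  <\lambda_\ell .
\end{equation}
Since $y$ vanishes outside $\Lambda$, it follows that $Q\subseteq\Lambda$. No
draw was bad, so every index selected in stage $\ell$ lies in $\Lambda$. The
search has not stopped, and hence $S_{\ell+1}\subsetneq\Lambda$.

An index $i\in\Lambda\setminus S_{\ell+1}$ has $y_i=a_i$ and is of one of three
kinds.
\begin{itemize}
  \item It lies in $T\setminus Q$. Then $|a_i|<2\lambda_\ell$ by
    \eqref{eq:test}.
  \item It lies outside $T$. Then $u_i=0$. On these indices $a$ has norm at
    most $\|u-y\|_2\le D_\ell$.
  \item It lies in $Q$. Then it is inadmissible at the end of the stage. On
    these indices $a$ has norm at most $D_{\ell+1}\le D_\ell$, by
    Lemma~\ref{lem:det}\,b).
\end{itemize}
Since $2D_\ell^2\le A_\ell^2/50$, we conclude that
\begin{equation}\label{eq:recursion}
  A_{\ell+1}^2\le\sum_{i\in\Lambda:\,|a_i|<2\lambda_\ell}a_i^2
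  +\frac{A_\ell^2}{50}.
\end{equation}
The same inequality holds for the earlier stages. We divide the inequality for
stage $m$ by $\lambda_{m+1}^2\ge\lambda_m^2/4$ and sum over $m\le\ell$:
\begin{equation*}
  \sum_{m=0}^{\ell+1}b_m\le b_0
  +4\sum_{i\in\Lambda}\ \sum_{m:\,2\lambda_m>|a_i|}\frac{a_i^2}{\lambda_m^2}
  +\frac{2}{25}\sum_{m=0}^{\ell}b_m .
\end{equation*}
If $2\lambda_m>|a_i|$, then $\lambda_m>4\epsilon$ by \eqref{eq:noise}, so
$\lambda_m=2^{-m}\|f\|_2$. The inner sum is thus geometric with ratio $4$, and
its largest term is less than $4$. It is at most $16/3$. Therefore
\begin{equation*}
  \sum_{m=0}^{\ell+1}b_m\le1.05+\frac{64}{3}k+2k\le25k,
\end{equation*}
which proves \eqref{eq:invariant}.

If some stage is not clean, the first such stage is regular. Whether stage
$\ell$ is regular, and the value of $b_\ell$, are determined by the earlier
stages. Lemma~\ref{lem:stage} and \eqref{eq:invariant} give
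\begin{equation*}
  \mathbb{P}(\text{some stage is not clean})
  \le36000\,p\,\delta^2\nu^2\ \mathbb{E}\sum_{\ell\text{ regular}}b_\ell
  \le9\cdot10^5\,p\,k\,\delta^2\nu^2 .
\end{equation*}
Since $p\le5\log_2k\le8\ln k$, this is at most $10^7k\delta^2\nu^2\ln k$.

Assume from now on that all stages are clean. Then failure is never declared.
The derivation of \eqref{eq:test} applies to every stage that reaches step 12,
including the last one, so only indices in $\Lambda$ are selected. By
\eqref{eq:levels} and \eqref{eq:noise}, there is a least $\ell_1$ with
$2\lambda_{\ell_1}\le\amin$. For $\ell\ge\ell_1$ the sum in
\eqref{eq:recursion} is empty. If stage $\ell_1+h$ is started, we therefore
have
\begin{equation}\label{eq:end}
  \amin^2\le A_{\ell_1+h}^2\le50^{-h}\|a\|_2^2 .
\end{equation}
So there are only finitely many stages. The search stops with $k$ selected
indices, and $\Lambda_k=\Lambda$.

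The error bound now follows as in \cite{DET,YdH}. We have
$\hat a_\Lambda=a_\Lambda+(\Phi_\Lambda^T\Phi_\Lambda)^{-1}\Phi_\Lambda^Tw$, and
the smallest singular value of $\Phi_\Lambda$ is at least $\sqrt{1-\delta_k}$.
This proves b). It also gives $\|\hat a-a\|_2<\amin$, so no entry of
$\hat a_\Lambda$ vanishes, and a) holds.
\end{proof}

\section{Proof of Theorem~\ref{thm:cost}}

\begin{proof}
We work on the event that all stages are clean. Put $\rho=\|a\|_2/\amin$. Since
$\|f\|_2\le1.02\|a\|_2$, formula \eqref{eq:levels} gives
$\ell_1\le\log_2\rho+3$. If stage $\ell_1+h$ is started, then $h\le\log_2\rho$
by \eqref{eq:end}. Hence there are at most $2\log_2\rho+4$ stages.

Step 4 of Algorithm~\ref{alg:search} costs $d$ inner products. It has to be
recomputed only if the residual has changed, so it is computed at most $k$
times. Apart from this, the search needs only the numbers
$\langle\phi_i,\phi_j\rangle$ and $\langle r,\phi_j\rangle$ for $j\in T$ after
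each selection of an index $i$. These are at most $2k$ inner products for each
of the $k$ selections.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The counterexamples for OMP in \cite{MoShen,WS12,Mo} make a wrong atom tie with
the correct ones. We use many small independent ties of this kind and hide the
positions of the wrong atoms.

\begin{proof}
Let $g=\lceil\nu^{-2}\rceil$, $h=\lfloor\delta^2g\rfloor$ and
$N=\lfloor k/g\rfloor$. The assumptions give $1\le h<g\le k$. Let $J$ be the
$g\times h$ matrix of ones, and put
\begin{equation*}
  H=\begin{pmatrix} I_g & J/g\\ J^T/g & I_h\end{pmatrix}.
\end{equation*}
Then $\|H-I\|_2=\sqrt{h/g}\le\delta<1$, so $H$ is positive definite. Every row
of $H-I$ has norm at most $1/\sqrt g\le\nu$. Call the first $g$ indices of $H$
true and the other $h$ indices false.

Let $G$ be block diagonal, with $N$ copies of $H$ and an identity block of size
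$k-Ng$ whose indices are also called true. Within each copy of $H$, relabel the
indices by a uniformly random permutation, independently for different copies.
Let $\Phi=G^{1/2}$. Its columns have unit norm, $\delta_{k+1}\le\delta$, and
$\nu_k\le\nu$. Let $a$ be $1$ on the $k$ true indices and $0$ on the false
ones. Whatever the permutations are, every entry of $\Phi^Tf=Ga$ equals $1$,
and $\|f\|_2^2=k$. The vector $\Phi^T\phi_i$ depends only on the permutation of
the block that contains $i$.

Fix the random bits of the rule. Consider a moment at which it selects an index
in a copy of $H$ for the first time. Everything it has seen is a function of
the permutations of the copies it entered before. Conditionally on this
history, the permutation of the new copy is uniform, so the selected index is
true with probability $g/(g+h)$. To succeed, the rule must enter all $N$
copies, each through a true index. Averaged over the permutations and the
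random bits, its success probability is therefore at most
\begin{equation*}
  \Big(\frac{g}{g+h}\Big)^N\le\exp\Big(-\frac{Nh}{2g}\Big).
\end{equation*}
Since $\lfloor x\rfloor\ge x/2$ and $\lceil x\rceil\le2x$ for $x\ge1$, we have
$h/g\ge\delta^2/2$ and $N\ge k/(2g)\ge k\nu^2/4$. The average is thus at most
$\exp(-k\delta^2\nu^2/16)$, and the same bound holds for at least one choice of
the permutations.

For a deterministic rule the success probability on this instance is $0$ or
$1$, and hence it is $0$. Taking $\delta=\nu=1/\sqrt k$ gives the last
assertion.
\end{proof}

\section{Proof of Proposition~\ref{pro:plain}}

\begin{proof}
a) Suppose that the selected set is a proper subset of $\Lambda$. Then
$r=\Phi y$ with $y\ne0$ supported in $\Lambda$. As in \cite{YdH},
\begin{equation*}
  \|r\|_2^2=\sum_{i\in\Lambda}y_i\langle r,\phi_i\rangle
  \le\sqrt{\frac{k}{1-\delta_k}}\ \|r\|_2\,
  \max_{i\in\Lambda}|\langle r,\phi_i\rangle| ,
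\end{equation*}
so some index in $\Lambda$ is admissible.

Let $j\notin\Lambda$, and let
$\left(\begin{smallmatrix}\alpha&\beta\\ \beta&1\end{smallmatrix}\right)$ be the
Gram matrix of $r/\|y\|_2$ and $\phi_j$. Its eigenvalues $\mu_1,\mu_2$ lie in
$[1-\delta_{k+1},1+\delta_{k+1}]$. Since
$4\alpha\le(\alpha+1)^2=(\mu_1+\mu_2)^2$, we obtain Wielandt's inequality
\begin{equation*}
  1-\frac{\langle r,\phi_j\rangle^2}{\|r\|_2^2}
  =\frac{\alpha-\beta^2}{\alpha}
  \ge\frac{4\mu_1\mu_2}{(\mu_1+\mu_2)^2}\ge1-\delta_{k+1}^2 .
\end{equation*}
Thus $j$ is not admissible. Selected atoms are orthogonal to $r$, so each
iteration adds a new index of $\Lambda$. After $k$ iterations, $\hat a=a$.

b) Take $k+2$ atoms whose Gram matrix is block diagonal with the blocks
\begin{equation*}
  \Big(1+\frac{\delta}{k-1}\Big)I_k-\frac{\delta}{k-1}\mathbf{1}\mathbf{1}^T
  \qquad\text{and}\qquad
  \begin{pmatrix}1&\delta\\ \delta&1\end{pmatrix}.
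\end{equation*}
The eigenvalues of the first block are $1-\delta$ and $1+\delta/(k-1)$, and
those of the second are $1\pm\delta$. Hence $\delta_k=\delta_{k+1}=\delta$.

If $t>\sqrt{(1-\delta)/k}$, let $f=\phi_1+\dots+\phi_k$. Every correlation is
$1-\delta$ or $0$, and $\|f\|_2^2=k(1-\delta)$. No index is admissible, so the
search fails.

Otherwise $t\le\sqrt{(1-\delta)/k}\le\delta$. Let
$f=K(\phi_1+\dots+\phi_{k-1})+\phi_{k+1}$ with $K>1/(t\sqrt{1-\delta})$. While
one of the first $k-1$ indices is unselected, the residual has norm greater
than $1/t$, so $k+1$ and $k+2$ are inadmissible. A run that has not failed
after $k-1$ iterations therefore has the residual $\phi_{k+1}$. At that point
both $k+1$ and $k+2$ are admissible, and the plain search selects the wrong one
with probability $1/2$.
\end{proof}

\end{document}
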